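# Blocking at a Quadratic Rate: Sharp Margin Bounds for BlockBoost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blocking makes entity matching affordable by discarding almost all pairs of records, so its guarantees must be accurate at very small error rates. Ramos et al. (2024) bound the margin error of their BlockBoost algorithm at rate $n^{-1/2}$. Optimal margin bounds for voting classifiers lower this to $\varepsilon\approx d\log n/(\theta^2n)$, for VC dimension $d$ and margin $\theta$. We show that, once the training records are compared in all pairs, the fraction of pairs that survive blocking can be bounded at rate $\varepsilon^2$. This holds at every margin if records with unusually many training neighbors are purged, and it is tight up to a constant. Without purging there is a sharp transition: for training level $t$ and blocking threshold $s$, the rate is $\varepsilon^2$ if $s^2>t$ and $\varepsilon$ if $s^2<t$. For separable databases with $N$ records and entities of bounded size, about $\sqrt N$ training records guarantee $O(N)$ candidate pairs. The best earlier margin bounds require about $N$.

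## 1 INTRODUCTION

Two databases of $N$ records form $N^2$ pairs, and typically only $O(N)$ of them refer to the same entity. A blocking method selects a set of candidate pairs, which are then examined by an expensive matcher. For this set to have linear size, a random pair must be selected with probability $O(1/N)$.

BlockBoost [Ramos et al., 2024] learns a blocking rule by boosting. From a family $\mathcal K$ of $\pm1$-valued classifiers it builds a similarity function

$$f(A,B)=\sum_{j=1}^T\alpha_jk_j(A)k_j(B),\qquad k_j\in\mathcal K,\quad\alpha_j\ge0,\quad\sum_j\alpha_j=1,\tag{1}$$

and keeps the pairs on which $f$ is large. The main theorem of that paper (Theorem 4.2, proved in uniform form as Theorem A.1) bounds the probability $\eta$ that a new pair has margin at most $\theta$:

$$\eta\le\hat\eta+\frac8\theta(\mathfrak R_{\mathcal A}+\mathfrak R_{\mathcal B})+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{2}$$

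Here $\hat\eta$ is the training error at margin $2\theta$, and $\mathfrak R_{\mathcal A},\mathfrak R_{\mathcal B}$ are the empirical Rademacher complexities of $\mathcal K$ on the two databases. Their Theorem 4.3 converts (2) into a bound of about $\eta N^2$ on the number of false candidates.

For a family of VC dimension $d$ and $\hat\eta=0$, the bound of [Høgsgaard, 2026] improves the right side of (2) to $O(\varepsilon)$, where

$$\varepsilon:=\frac{d\log(e+\theta^2n/d)}{\theta^2n}+\frac{\log(e/\delta)}n.\tag{3}$$

No bound based only on the margins of $n$ independent pairs can go below order $1/n$, because such a sample misses an event of probability $1/(2n)$ at least half the time. Certifying $O(N)$ candidates in this way takes a sample as large as the database.

The same records can, however, be recombined into $n^2$ dependent pairs. We determine when this helps, and by how much.

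**Main Contributions.**

- **A squared error term.** We replace $\varepsilon$ by $\varepsilon^2+\lambda\varepsilon$, where $\lambda$ is the largest fraction of training records to which a retained record is similar. A second version has leading constant one and, like (2), holds for arbitrary $\mathcal K$ (Theorem 4.1).
- **A bound for the unmodified algorithm.** If $s^2>t$, the product structure of (1) controls $\lambda$ automatically, and the quadratic rate holds for the original hashing step (Theorem 4.2).
- **Recall and reduction ratio.** A boosting step with shifted levels attains these rates (Theorem 4.3).
- **Optimality.** The term $\varepsilon^2$ is tight, and so is the condition $s^2>t$ (Theorems 5.1 and 5.2).

The table compares the bounds for fixed $d$ and $\theta$ and no training errors, ignoring logarithms.

| Bound | Rate of false candidates | Sample size for $O(N)$ candidates |
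|---|---|---|
| [Ramos et al., 2024] | $n^{-1/2}$ | $N^2$ |
| [Høgsgaard, 2026], applied to pairs | $n^{-1}$ | $N$ |
| This paper | $n^{-2}$ | $N^{1/2}$ |

## 2 RELATED WORK

Margin bounds for voting classifiers begin with [Schapire et al., 1998], and (2) follows the approach of [Koltchinskii and Panchenko, 2002]. Faster rates for small training error appear in [Gao and Zhou, 2013, Høgsgaard and Larsen, 2025]. Tight bounds are known for finite families [Larsen and Schalburg, 2025] and, at zero training error, for VC classes [Høgsgaard, 2026]. Lower bounds are given in [Grønlund et al., 2019], and [da Cunha et al., 2026] refine the dependence on the base family. All these rates are of order at least $1/n$.

Learning from all pairs of a sample is usually analyzed through U-statistics, in ranking [Clémençon et al., 2008] and in similarity learning [Vogel et al., 2018]. Uniform convergence for graph classes is studied in [Livni and Mansour, 2019, Coregliano and Malliaris, 2024]. The rates in these works are also no faster than $1/n$. For one fixed graph, it is classical that small degrees give much sharper tails [Janson, 1990]. We are not aware of an earlier uniform margin bound of order $n^{-2}$, or of the transition at $s^2=t$.

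Our proofs use several known ideas. The short ghost sample consisting only of errors, and Lemma A.1, come from [Høgsgaard, 2026]; a moment form of that argument appears in [Hanneke and Kontorovich, 2026]. We combine it with random thinning in the style of [Clarkson and Shor, 1989]. We also use the sampling of voters from [Schapire et al., 1998] and the argument behind the Johnson bound of coding theory [Johnson, 1962]. Algorithm 1 is an instance of multiplicative weights [Freund and Schapire, 1999]. Our purging rule is a per-record version of the common practice of dropping oversized blocks [Papadakis et al., 2020].

## 3 BLOCKBOOST WITH ALL PAIRS

Let $\mathcal A,\mathcal B\subset\mathcal X$ be databases of sizes $N_{\mathcal A},N_{\mathcal B}$, with uniform distributions $\mu_{\mathcal A},\mu_{\mathcal B}$. Except in Theorem 4.3, these may be arbitrary distributions. We take $\mathcal X$ countable to avoid measurability questions. Let $\mathcal F$ be the set of all functions (1), and write $(k\otimes k)(A,B)=k(A)k(B)$.

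The sample $S$ consists of independent records

$$A_1,\dots,A_n\sim\mu_{\mathcal A},\qquad B_1,\dots,B_n\sim\mu_{\mathcal B}.$$

Any $2n$ independent training pairs with these marginals contain such a sample, whatever the dependence within a pair: take the first records of $n$ pairs and the second records of the others.

### 3.1 Boosting Step

Our margin bounds hold for all of $\mathcal F$, and hence for the output of the original boosting step. That step aims to separate matches from non-matches at level zero, which can be impossible. If $\mu_{\mathcal A}=\mu_{\mathcal B}$, then $\mathbb Ef(A,B)=\sum_j\alpha_j(\mathbb Ek_j)^2\ge0$, so $f\ge-\theta$ on at least a fraction $\theta/(1+\theta)$ of all pairs. We therefore allow arbitrary target levels.

**Algorithm 1** (Boosting step with levels)

*Input:* labeled pairs $((a_i,b_i),y_i)_{i=1}^M$, with $y_i=1$ for matches and $y_i=-1$ otherwise; levels $-1\le t<s\le1$; a margin $\theta$; a number of rounds $T$.

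1. Set $c_i=s$ for matches and $c_i=t$ otherwise. Write $u_i(f)=y_i(f(a_i,b_i)-c_i)$, and let $Q_1$ be uniform on $[M]$.
2. For $j=1,\dots,T$, choose $k_j\in\mathcal K$ minimizing $\sum_iQ_j(i)\mathbf 1[k(a_i)k(b_i)\ne y_i]$, and set
$$Q_{j+1}(i)\propto Q_j(i)\exp\big(-\tfrac\theta4u_i(k_j\otimes k_j)\big).$$

*Output:* $f^*=\frac1T\sum_jk_j\otimes k_j$.

### 3.2 Hashing Step

Each record $x$ receives the code $(k_1(x),\dots,k_T(x))$, so thresholding $f$ amounts to thresholding a weighted Hamming distance. The *load at level $r$* of a record $A$ of the first database is

$$\frac1n\#\{j:f(A,B_j)>r\}.$$

Loads in the second database are defined symmetrically, using $A_1,\dots,A_n$.

Given $r$, $\theta$ and $\lambda\in[0,1]$, call a record *light* if its load at level $r$ is at most $\lambda$, and *heavy* otherwise. Heavy records are purged: $(A,B)$ is a candidate if both records are light and $f(A,B)\ge r+\theta$. The choice $\lambda=1$ purges nothing and gives the original hashing step.

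## 4 THEORETICAL GUARANTEES

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences. Proofs are in the Supplementary Material.

### 4.1 Performance Metrics

Let $\mathcal M\subset\mathcal A\times\mathcal B$ be the nonempty set of matches. Recall is the fraction of $\mathcal M$ that are candidates. The reduction ratio RR is the fraction of $\mathcal A\times\mathcal B$ that are not.

Fix a set $\Omega\subset\mathcal X^2$. For independent $A\sim\mu_{\mathcal A}$ and $B\sim\mu_{\mathcal B}$, define

$$p_s(f)=\mathbb P[(A,B)\in\Omega,\ f(A,B)\ge s],\qquad \hat p_r(f)=\frac{\#\{(i,j):(A_i,B_j)\in\Omega,\ f(A_i,B_j)>r\}}{n^2}.$$

Define $p^\lambda_{r+\theta}(f)$ like $p_{r+\theta}(f)$, with the added requirement that $A$ and $B$ be light. The sample $S$ is held fixed in this probability.

If $\Omega$ is the set of non-matches and $r=-2\theta$, then $p_{r+\theta}(f)$ is the probability that a random pair is a non-match violating the $\theta$-margin condition of [Ramos et al., 2024]. If $\Omega=\mathcal X^2$, then $p^\lambda_{r+\theta}(f)=1-\mathrm{RR}$. Theorems 4.1 and 4.2 hold for any $\Omega$. Elsewhere we take $\Omega=\mathcal X^2$.

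### 4.2 Performance Guarantees

To treat arbitrary families, let $h_S$ be the logarithm of the number of sign patterns of $\mathcal K$ on $S$, and put

$$\bar\varepsilon:=\frac{\big(1+h_S+(\mathbb Eh_S^2)^{1/2}\big)\log(2n)}{\theta^2n}+\frac{\log(e/\delta)}n.$$

For VC dimension $d$ we have $h_S\le d\log(2n+1)$. For any family, $h_S$ is controlled by the complexities in (2):

$$h_S/n\le(\mathfrak R_{\mathcal A}+\mathfrak R_{\mathcal B})\log(n+1).$$

Indeed, if $\mathcal K$ shatters $v$ of the $A_i$, then $n\mathfrak R_{\mathcal A}\ge v$. By Sauer's lemma it has at most $(n+1)^{n\mathfrak R_{\mathcal A}}$ patterns on the $A_i$, and similarly on the $B_j$.

**Theorem 4.1** (Quadratic margin bound). *Fix $r\in\mathbb R$, $\theta\in(0,1]$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$ and $\lambda\in[0,1]$.*

*(a) If $\mathcal K$ has VC dimension at most $d$, where $d\ge1$, then*
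$$p^\lambda_{r+\theta}(f)\le C\big(\hat p_r(f)+\lambda\varepsilon+\varepsilon^2\big).$$

*(b) For any $\mathcal K$,*
$$\sqrt{p^\lambda_{r+\theta}(f)}\le\sqrt{\hat p_r(f)}+C\sqrt{\lambda\bar\varepsilon+\bar\varepsilon^2}.$$
*Moreover, $\mu_{\mathcal A}(\text{heavy records})\le3\hat q+C\bar\varepsilon$, where $\hat q$ is the fraction of the $A_i$ whose load at level $r-\theta$ exceeds $\lambda$. The same holds for $\mathcal B$.*

At $\lambda=1$, part (a) gives the known rate $\varepsilon$. At $\lambda\le\varepsilon$ it gives the square of that rate. For example, if $f\le r-\theta$ on all pairs $(A_i,B_j)$, we may take $\lambda=0$. Then a fraction $O(\bar\varepsilon)$ of the records is purged, and a fraction $O(\varepsilon^2)$ of the pairs are candidates.

Our next result needs no purging. It also uses pairs within each database. Let $\hat\eta_t(f)$ be the largest of

$$\hat p_t(f),\qquad\frac{\#\{(i,j):i\ne j,\ f(A_i,A_j)>t\}}{n^2},\qquad\frac{\#\{(i,j):i\ne j,\ f(B_i,B_j)>t\}}{n^2}.$$

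**Theorem 4.2** (Performance without purging). *Fix $\theta,\delta$ as above, $r\in(0,1)$ and $-1\le t<r^2$. Put $L=(1-t)/(r^2-t)$. Each of the following holds with probability at least $1-\delta$ for all $f\in\mathcal F$, the first for VC dimension at most $d$ and the second for any $\mathcal K$:*

$$p_{r+\theta}(f)\le C\big(\hat\eta_t(f)+L\varepsilon^2\big),\qquad\quad p_{r+\theta}(f)^{1/4}\le\hat\eta_t(f)^{1/4}+CL^{1/4}\sqrt{\bar\varepsilon}.$$

The second form makes the comparison with earlier work direct. Up to logarithms, (2) says that the test error exceeds the training error by $O(n^{-1/2})$. Fast-rate margin bounds say this of their square roots. Theorem 4.2 says it of their fourth roots.

We now combine the two steps. Let $\beta$ be the largest fraction of $\mathcal A$ or of $\mathcal B$ that belongs to a single entity, and let $\hat\beta$ be the same quantity for the lists $(A_i)$ and $(B_j)$. Put $\pi=|\mathcal M|/(N_{\mathcal A}N_{\mathcal B})$, so that $\pi\le\beta$.

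**Theorem 4.3** (Recall and reduction ratio). *Let $\mathcal K$ have VC dimension at most $d$, and let $n\ge2$. Suppose that some $f^\circ\in\mathcal F$ is at least $s$ on $\mathcal M$ and at most $t$ on the rest of $\mathcal A\times\mathcal B$, where $-1\le t<s\le1$. Run Algorithm 1 for $T=\lceil8\theta^{-2}\log(3n^2)\rceil$ rounds on $n$ independent uniform matches and all non-matching pairs $(A_i,B_j)$. Hash with $r=s-3\theta$, and put $\epsilon_n=d\log n/(\theta^2n)$.*

*(i) With $\theta=(s-t)/5$ and $\lambda=\hat\beta$,*
$$\mathbb E[\mathrm{RR}]\ge1-C(\beta+\epsilon_n^2),\qquad\mathbb E[\mathrm{Recall}]\ge1-C(\beta/\pi)\,\epsilon_n\log n.$$

*(ii) Suppose also that $0\le t<s^2$, and that $f^\circ\le t$ on non-matching pairs within each database. Add the non-matching pairs $(A_i,A_j)$ and $(B_i,B_j)$, $i<j$, to the training set. With $\theta=(s^2-t)/14$ and no purging,*
$$\mathbb E[\mathrm{RR}]\ge1-C(\beta+\epsilon_n^2/\theta),\qquad\mathbb E[\mathrm{Recall}]\ge1-C\epsilon_n.$$

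The case $t=-s$ corresponds to the uniform edge assumption of [Ramos et al., 2024]. Unlike the two previous theorems, this one requires entity labels for the sampled records.

Suppose that both databases have $N$ records, entities have bounded size, and $|\mathcal M|$ is of order $N$. Then $\beta=O(1/N)$ and $\beta/\pi=O(1)$. By (i), a sample of size $n\asymp d\theta^{-2}\sqrt N\log N$ gives $O(N)$ expected candidates and expected recall $1-O(N^{-1/2}\log N)$, for fixed $d$ and $\theta$.

### 4.3 Algorithmic Complexity

Consider decision stumps on $F$ features. After each feature is sorted, a pair contributes its weight to an interval of thresholds, so prefix sums give all weighted errors. Boosting therefore costs $O(n^2FT)$, which is nearly linear in $N$ at the sample size above. Purging adds $n(N_{\mathcal A}+N_{\mathcal B})$ Hamming distance computations. The quadratic saving is in the number of records sampled and labeled, since all $n^2$ training pairs are still processed.

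## 5 LOWER BOUNDS

The first result shows that the term $\varepsilon^2$ in Theorem 4.1(a) has the right dependence on $n$, $d$ and $\theta$, including the logarithm.

**Theorem 5.1** (Tightness). *Let $\delta=1/4$, $0<\theta\le1/8$, $n\ge2$ and $C\log n\le d\le\theta^2n$. There are a family of VC dimension at most $d$, distributions $\mu_{\mathcal A},\mu_{\mathcal B}$ and a level $r$ such that, with probability greater than $\delta$, some $f\in\mathcal F$ has*
$$\hat p_r(f)=0\qquad\text{and}\qquad p^0_{r+\theta}(f)\ge c\varepsilon^2.$$

The second determines when purging can be omitted. Let $\Psi_{s,t}(n,d,\delta)$ be the infimum of the numbers $x$ with the following property: for every family of VC dimension at most $d$ and all $\mu_{\mathcal A},\mu_{\mathcal B}$, with probability at least $1-\delta$, every $f\in\mathcal F$ with $\hat\eta_t(f)=0$ has $p_s(f)\le x$.

**Theorem 5.2** (Sharp transition). *Fix $0<t<s\le1$. Let $n\ge3$, $C_{s,t}\log\log n\le d\le n$ and $e^{-n}\le\delta\le1/4$. Put $\varepsilon_0=(d\log(en/d)+\log(1/\delta))/n$. Up to constants depending only on $s$ and $t$,*

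$$\Psi_{s,t}(n,d,\delta)\asymp\begin{cases}\varepsilon_0^2,&s^2>t,\\ \varepsilon_0,&s^2<t.\end{cases}$$

*If $s^2=t$ and $d\ge C\log n$, the order is $\varepsilon_0$.*

Thus recombining pairs does not by itself improve the rate. When $s^2<t$, a few unseen records can be similar to the entire database while all training records are dissimilar. Purging removes such records, and the condition $s^2>t$ rules them out.

## 6 CONCLUSION

The part of the BlockBoost margin bound that governs the reduction ratio holds at the square of the optimal margin rate for voting classifiers. This requires either purging or the condition $s^2>t$, and the requirement cannot be dropped.

The results have three limits. The squared rate does not extend to recall, for which we use the known rate $\varepsilon$. The lower bounds concern guarantees that are uniform over $\mathcal F$, rather than all possible learners. Finally, the version with leading constant one loses a logarithmic factor, so earlier bounds can be better when the training error is large. We leave the removal of that factor open.

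## References

[Clarkson and Shor, 1989] Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4.

[Clémençon et al., 2008] Clémençon, S., Lugosi, G., and Vayatis, N. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 36.

[Coregliano and Malliaris, 2024] Coregliano, L. and Malliaris, M. High-arity PAC learning via exchangeability. arXiv:2402.14294.

[da Cunha et al., 2026] da Cunha, A., Larsen, K. G., and Zou, L.-Y. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383.

[Freund and Schapire, 1999] Freund, Y. and Schapire, R. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 29.

[Gao and Zhou, 2013] Gao, W. and Zhou, Z.-H. On the doubt about margin explanation of boosting. *Artif. Intell.*, 203.

[Grønlund et al., 2019] Grønlund, A., Kamma, L., Larsen, K. G., Mathiasen, A., and Nelson, J. Margin-based generalization lower bounds for boosted classifiers. *NeurIPS*.

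[Hanneke and Kontorovich, 2026] Hanneke, S. and Kontorovich, A. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

[Høgsgaard, 2026] Høgsgaard, M. M. Tight generalization bound for AdaBoost. arXiv:2607.26838.

[Høgsgaard and Larsen, 2025] Høgsgaard, M. M. and Larsen, K. G. Improved margin generalization bounds for voting classifiers. *COLT*.

[Janson, 1990] Janson, S. Poisson approximation for large deviations. *Random Struct. Algorithms*, 1.

[Johnson, 1962] Johnson, S. A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory*, 8.

[Koltchinskii and Panchenko, 2002] Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.*, 30.

[Larsen and Schalburg, 2025] Larsen, K. G. and Schalburg, N. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

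[Livni and Mansour, 2019] Livni, R. and Mansour, Y. Graph-based discriminators: Sample complexity and expressiveness. arXiv:1906.00264.

[Mohri et al., 2012] Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press.

[Papadakis et al., 2020] Papadakis, G., Skoutas, D., Thanos, E., and Palpanas, T. Blocking and filtering techniques for entity resolution: A survey. *ACM Comput. Surv.*, 53.

[Ramos et al., 2024] Ramos, T., Schuller, R., Okuno, A., Nissenbaum, L., Oliveira, R., and Orenstein, P. BlockBoost: Scalable and efficient blocking through boosting. *AISTATS*, PMLR 238.

[Schapire et al., 1998] Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: A new explanation for the effectiveness of voting methods. *Ann. Statist.*, 26.

[Vershynin, 2018] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press.

[Vogel et al., 2018] Vogel, R., Bellet, A., and Clémençon, S. A probabilistic theory of supervised similarity learning for pointwise ROC curve optimization. arXiv:1807.06981.

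# Supplementary Material

## A PROOFS FOR SECTION 4

Besides Hoeffding's lemma and inequality, we use four standard facts [Mohri et al., 2012; Vershynin, 2018, Section 8.3]. The $\sigma_i$ are independent uniform signs.

- *Sauer's lemma.* A family of VC dimension at most $D$ on $m$ points has at most $\sum_{i\le D}\binom mi$ members. Also, $\sum_{i\le D}x^i/i!\le(ex/D)^D$ for $x\ge D$.
- *Rademacher bound.* If $\mathcal K$ has VC dimension at most $d$, then $\mathbb E\sup_k\sum_{i\le m}\sigma_ik(x_i)\le C\sqrt{dm}$ for all $x_1,\dots,x_m$.
- *Contraction.* If $\varphi$ is 1-Lipschitz and $V\subset\mathbb R^m$ is bounded, then $\mathbb E\sup_{a\in V}\sum_i\sigma_i\varphi(a_i)\le\mathbb E\sup_{a\in V}\sum_i\sigma_ia_i$.
- *McDiarmid's inequality.* A function of independent variables with bounded differences $c_i$ exceeds its mean by more than $x$ with probability at most $\exp(-2x^2/\sum_ic_i^2)$.

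### A.1 Two Counting Lemmas

Let $E$ be a finite indexed collection of pairs of records, with repetitions allowed. A set $R\subset E$ is *cut out* of $E$ if some $f\in\mathcal F$ has $f\ge r+\theta$ on $R$ and $f\le r$ on $E\setminus R$.

**Lemma A.1.** *There is a universal $C_0\ge1$ such that, for every $r$, the sets cut out of $E$ form a family of VC dimension at most $D:=\lceil C_0d/\theta^2\rceil$.*

*Proof.* Suppose $(a_i,b_i)_{i\le m}$ is shattered. For each sign vector $\sigma$, some $f$ satisfies $\sigma_i(f(a_i,b_i)-r-\theta/2)\ge\theta/2$ for all $i$. Average over $\sigma$, and use convexity, the identity $k(a)k(b)=1-|k(a)-k(b)|$ and contraction:

$$\frac{m\theta}2\le\mathbb E\sup_k\sum_i\sigma_ik(a_i)k(b_i)\le\mathbb E\sup_k\sum_i\sigma_i\big(k(a_i)-k(b_i)\big)\le2C\sqrt{dm}.\qquad\square$$

Call $R\subset E$ *$w$-isolable* if some $f\in\mathcal F$ has $f\ge r+\theta$ on $R$ and exceeds $r$ on at most $w$ elements of $E$.

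**Lemma A.2.** *For an integer $\ell\ge1$ and $w\ge\ell$, the number of $w$-isolable sets of size $\ell$ is at most*

$$\Big(\frac{e(w+\ell)}\ell\Big)^\ell\sum_{i\le D}\frac{(\ell|E|/w)^i}{i!}.$$

*Proof.* Form $E'$ by keeping each element of $E$ independently with probability $q=\ell/(w+\ell)$. Let $R$ be a $w$-isolable set of size $\ell$, with witness $f$. Then $E'\cap\{f>r\}=R$ with probability at least $q^\ell(1-q)^w\ge(q/e)^\ell$, and in that case $R$ is cut out of $E'$.

By Lemma A.1 and Sauer's lemma, the expected number of sets cut out of $E'$ is at most

$$\sum_{i\le D}\binom{|E|}iq^i\le\sum_{i\le D}\frac{(\ell|E|/w)^i}{i!}.$$

Dividing by $(q/e)^\ell$ gives the claim. $\square$

### A.2 Proof of Theorem 4.1(a)

If $n<D$, then $\varepsilon\ge c$ and the claim is trivial. Otherwise put

$$\ell=\lceil D\log(en/D)+\log(1/\delta)\rceil.\tag{4}$$

Then $D\le\ell\le Cn\varepsilon$, and we may assume $\ell\le n$ for the same reason. Define

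$$U(f,\lambda)=\hat p_r(f)+\lambda\ell/n+(\ell/n)^2.$$

For a fixed $u\ge(\ell/n)^2$, let $Z_u$ be the supremum of $p^\lambda_{r+\theta}(f)$ over all $(f,\lambda)$ with $U(f,\lambda)\le u$, or zero if there are none. We bound the $\ell$-th moment of $Z_u$.

**Ghost pairs.** Draw $\ell$ further independent records from each distribution. Let $E$ consist of the positions $(i,j)\in[n+\ell]^2$ with $(A_i,B_j)\in\Omega$. Put $R_0=\{(n+i,n+i):i\in[\ell]\}$ and $w=2un^2$.

Condition on $S$ and fix $(f,\lambda)$ with $U(f,\lambda)\le u$. With probability $p^\lambda_{r+\theta}(f)^\ell$, all $2\ell$ new records are light, $R_0\subset E$, and $f\ge r+\theta$ on $R_0$. On this event, count the elements of $E$ with $f>r$ according to whether they involve zero, one or two new records. There are at most

$$n^2\hat p_r(f)+2\ell\lambda n+\ell^2\le w$$

of them, so $R_0$ is $w$-isolable. Taking the supremum over $(f,\lambda)$ and averaging over $S$ gives

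$$\mathbb EZ_u^\ell\le\mathbb P[R_0\text{ is a }w\text{-isolable subset of }E].$$

**Symmetry.** The law of the table of pairs is invariant under separate permutations of its rows and columns. The last probability is therefore unchanged if $R_0$ is replaced by any set of $\ell$ positions in distinct rows and columns. There are $\binom{n+\ell}\ell^2\ell!\ge(n^2/\ell)^\ell$ such sets.

We have $w+\ell\le3un^2$. Since $|E|\le4n^2$ and $w\ge2\ell^2$, we also have $\ell|E|/w\le2n^2/D$. Lemma A.2 now gives

$$\mathbb EZ_u^\ell\le\Big(\frac\ell{n^2}\Big)^\ell\Big(\frac{3eun^2}\ell\Big)^\ell\Big(\frac{2en^2}{D^2}\Big)^D\le(3eu)^\ell\Big(\frac{en}D\Big)^{2D}\le(3e^3u)^\ell.$$

**Union bound.** By Markov's inequality, $\mathbb P[Z_u>3e^5u]\le e^{-2\ell}$. Apply this to all $u=2^j(\ell/n)^2\le1$ with $j\ge0$. There are at most $1+2\log_2(n/\ell)\le en/\ell\le e^\ell$ such values, so all the bounds hold with probability at least $1-e^{-\ell}\ge1-\delta$.

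If $U(f,\lambda)\le1/2$, rounding it up to one of these values gives $p^\lambda_{r+\theta}(f)\le6e^5U(f,\lambda)$. Otherwise this inequality is trivial. Since $\ell/n\le C\varepsilon$, the claim follows. $\square$

### A.3 Proof of Theorem 4.1(b)

Generate $S$ and an independent copy $S'$ as follows. Draw a pool of $2n$ records from each distribution, and group each side into $n$ couples. Independent fair signs send one member of each couple to $S$ and the other to $S'$. Condition on the pool.

**Discretization.** Let $J=\lceil8\theta^{-2}\log(9n^2)\rceil$. Given $f$, sample $J$ classifiers according to its weights, and let $g$ be the average of their products $k\otimes k$. By Hoeffding's inequality, $|g-f|\ge\theta/2$ on one of the $4n^2$ cross pairs with probability at most $8n^2e^{-J\theta^2/8}<1$. Hence every $f$ has such an approximant with $|g-f|<\theta/2$ on all cross pairs. If $\mathcal K$ has $e^h$ patterns on the pool, there are at most $e^{Jh}$ possible approximants.

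To each $g$ associate the bipartite graphs $G=\{g>r+\theta/2\}\cap\Omega$ and $G^-=\{g>r-\theta/2\}$ on the pool. When $g$ approximates $f$,

$$\{f\ge r+\theta\}\cap\Omega\subset G\subset\{f>r\}\cap\Omega,\qquad\{f>r\}\subset G^-\subset\{f>r-\theta\}.\tag{5}$$

**Concentration.** Let $\xi>0$. For a fixed set $V$ of vertices on one side, Hoeffding's inequality gives $|V\cap S|\ge|V|/2-\sqrt{|V|\xi/2}$ except with probability $e^{-\xi}$. This implies

$$|V|\le4|V\cap S|+2\xi.\tag{6}$$

We apply (6) to the $4n$ neighborhoods in $G$. We also apply it, on each side and for $\kappa=0,\dots,n$, to the set $V_\kappa$ of vertices with more than $\kappa$ neighbors in $S$ in the graph $G^-$. This is allowed because $V_\kappa$ depends only on the signs of the opposite side.

For $\Delta\in[2n]$, let $G_\Delta$ be the subgraph of $G$ induced by the vertices of degree at most $\Delta$. Let it have $4y$ edges, of which $x$ lie within $S$ and $x'$ within $S'$. Both $x$ and $x'$ have mean $y$. Flipping one sign changes either count by at most the larger $G_\Delta$-degree in that couple. The squares of these differences sum to at most $\sum_v\deg_{G_\Delta}(v)^2\le8\Delta y$. By McDiarmid's inequality, $|x-y|$ and $|x'-y|$ are both at most $2\sqrt{y\Delta\xi}$, except with probability $4e^{-\xi}$. In that case $\sqrt x$ and $\sqrt{x'}$ are within $2\sqrt{\Delta\xi}$ of $\sqrt y$, so

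$$\sqrt{x'}\le\sqrt x+4\sqrt{\Delta\xi}.\tag{7}$$

For each $g$, the failure probabilities sum to at most $16ne^{-\xi}$. From now on, let $\xi=Jh+\log(16n)+\zeta$, where $\zeta\ge0$ is the least value for which all these instances of (6) and (7) hold for all $g$. Then $\mathbb P[\zeta>z]\le e^{-z}$ for all $z\ge0$.

**Comparison of the two samples.** Fix $f$, $\lambda$ and an approximant $g$. By (5) and (6), each light vertex has $G$-degree at most $\Delta=\min\{2n,\lfloor4\lambda n+2\xi\rfloor\}$. Let $p'$ be the fraction of cross pairs of $S'$ that lie in $\Omega$ and are candidates. These pairs are edges of $G_\Delta$, and $x\le n^2\hat p_r(f)$. So (7) gives

$$\sqrt{p'}\le\sqrt{\hat p_r(f)}+4\sqrt{4\lambda\xi/n+2\xi^2/n^2}.\tag{8}$$

Next take $V=V_{\lfloor\lambda n\rfloor}$ on the first side. By (5), $V$ contains all heavy vertices of that side, and $|V\cap S|\le n\hat q$. By (6), the fraction $q'$ of heavy records on the first side of $S'$ satisfies

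$$q'\le3\hat q+2\xi/n.\tag{9}$$

**Removing $S'$.** Now condition only on $S$. For every $f$ and $\lambda$, we have $\mathbb E[p'\mid S]=p^\lambda_{r+\theta}(f)$ and $\mathbb E[q'\mid S]=\mu_{\mathcal A}(\text{heavy records})$. Put $\bar\xi=\mathbb E[\xi^2\mid S]^{1/2}$, which does not depend on $f$ or $\lambda$. Taking conditional $L^2$ norms in (8) and conditional expectations in (9) gives

$$\sqrt{p^\lambda_{r+\theta}(f)}\le\sqrt{\hat p_r(f)}+4\sqrt{4\lambda\bar\xi/n+2\bar\xi^2/n^2},\qquad\mu_{\mathcal A}(\text{heavy records})\le3\hat q+2\bar\xi/n.$$

The second side is treated in the same way. Since $h\le h_S+h_{S'}$,

$$\bar\xi\le J\big(h_S+(\mathbb Eh_S^2)^{1/2}\big)+\log(16n)+\mathbb E[\zeta^2\mid S]^{1/2}.$$

Let $j=\lceil\log(1/\delta)\rceil$. Since $\mathbb E\zeta^{2j}\le(2j)!$, the inequalities of Jensen and Markov show that the last term exceeds $2ej$ with probability at most $e^{-2j}\le\delta$. Outside this event, $\bar\xi\le Cn\bar\varepsilon$. $\square$

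### A.4 Proof of Theorem 4.2

We show that all loads are small. The vectors $\phi(x)=(\sqrt{\alpha_j}k_j(x))_j$ have unit length, and $f(x,x')=\langle\phi(x),\phi(x')\rangle$. For any record $A$, let $I=\{j:f(A,B_j)>r\}$. By Cauchy–Schwarz,

$$r^2|I|^2\le\Big\|\sum_{j\in I}\phi(B_j)\Big\|^2=\sum_{i,j\in I}f(B_i,B_j)\le t|I|^2+(1-t)\big(|I|+n^2\hat\eta_t\big).$$

Hence $|I|^2\le L|I|+Ln^2\hat\eta_t$, and so $|I|\le L+n\sqrt{L\hat\eta_t}$. The same holds with the databases exchanged.

Every record is therefore light for $\lambda=\min\{1,L/n+\sqrt{L\hat\eta_t}\}$. Also $\hat p_r\le\hat\eta_t$ because $t<r$, and we have $L\ge1$ and $\varepsilon,\bar\varepsilon\ge1/n$. Theorem 4.1(a) gives

$$p_{r+\theta}\le C\big(\hat\eta_t+\varepsilon\sqrt{L\hat\eta_t}+2L\varepsilon^2\big)\le C'(\hat\eta_t+L\varepsilon^2).$$

Theorem 4.1(b) gives

$$\sqrt{p_{r+\theta}}\le\sqrt{\hat\eta_t}+C\hat\eta_t^{1/4}L^{1/4}\sqrt{\bar\varepsilon}+C\sqrt L\,\bar\varepsilon\le\big(\hat\eta_t^{1/4}+C'L^{1/4}\sqrt{\bar\varepsilon}\big)^2.\qquad\square$$

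### A.5 Proof of Theorem 4.3

Take $\delta=n^{-2}$. Then $\varepsilon\le C\epsilon_n$, $\bar\varepsilon\le C\epsilon_n\log n$ and $\delta\le C\epsilon_n^2$, so the exceptional events are absorbed when we take expectations. We may assume $\epsilon_n\le1$.

**Training margins.** The classifier $k_j$ maximizes $\sum_iQ_j(i)u_i(k\otimes k)$. By convexity, this maximum is at least $\sum_iQ_j(i)u_i(f^\circ)\ge0$. Since $|u_i|\le2$, Hoeffding's lemma bounds each normalizing factor in Algorithm 1 by $e^{\theta^2/8}$. Multiplying these factors gives

$$\frac1M\sum_i\exp\big(-\tfrac{T\theta}4u_i(f^*)\big)\le e^{T\theta^2/8}.$$

The fraction of training pairs with $u_i(f^*)\le-\theta$ is thus at most $e^{-T\theta^2/8}\le1/(3n^2)$. As $M\le2n^2$, there are none. So $f^*>s-\theta$ on the training matches and $f^*<t+\theta$ on the training non-matches.

**Matches below the threshold.** This step is the argument of [Høgsgaard, 2026]. Let $Z$ be the supremum of the fraction of $\mathcal M$ on which $f\le s-2\theta$, over all $f\in\mathcal F$ with $f\ge s-\theta$ on the $n$ training matches. Take $\ell$ as in (4); again we may assume $D\le\ell\le n$. Add $\ell$ independent uniform matches. Then $\mathbb EZ^\ell$ is at most the probability that the first $n$ matches are cut out of all $n+\ell$ at level $s-2\theta$. By symmetry, Lemma A.1 and Sauer's lemma,

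$$\mathbb EZ^\ell\le\binom{n+\ell}\ell^{-1}\Big(\frac{2en}D\Big)^D\le\Big(\frac{e^2\ell}n\Big)^\ell.$$

Hence $\mathbb EZ\le C\epsilon_n$.

**Part (i).** Here $r-\theta=t+\theta$. A pair $(A_i,B_j)$ on which $f^*$ exceeds this level is a match. So $\mathbb E\hat p_r(f^*)\le\pi$, and every record of $S$ has load at most $\hat\beta$ at level $r-\theta$.

Given one record of $S$, the number $Y$ of other entries of its list in the same entity is binomial with mean at most $n\beta$. Thus $\mathbb Ee^Y\le e^{2n\beta}$. Applying Jensen's inequality to the maximum of these $2n$ variables gives

$$\mathbb E\hat\beta\le2\beta+\frac{1+\log(2n)}n\le2\beta+C\epsilon_n.$$

By Theorem 4.1(a), $\mathbb E[1-\mathrm{RR}]\le C(\pi+\epsilon_n\mathbb E\hat\beta+\epsilon_n^2)\le C'(\beta+\epsilon_n^2)$.

Theorem 4.1(b) applies with $\hat q=0$, so the expected fraction of heavy records in either database is at most $C\epsilon_n\log n$. The marginals of a uniform match are bounded by $(\beta/\pi)\mu_{\mathcal A}$ and $(\beta/\pi)\mu_{\mathcal B}$. Purging therefore loses an expected fraction at most $C(\beta/\pi)\epsilon_n\log n$ of the matches. Adding $\mathbb EZ$ gives the recall bound.

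**Part (ii).** We have $0<r<1$ and $r^2-(t+\theta)\ge s^2-t-7\theta=7\theta$. So Theorem 4.2 applies at training level $t+\theta$, with $L\le1/(7\theta)$. Only pairs from the same entity contribute to $\hat\eta_{t+\theta}(f^*)$, so its mean is at most $3\beta$. This gives the bound on RR. Nothing is purged, so $\mathbb E[1-\mathrm{Recall}]\le\mathbb EZ$. $\square$

## B PROOFS FOR SECTION 5

**Lemma B.1.** *Let $1\le v\le n$ be integers and $m=\lceil8n/\log(en/v)\rceil$. Then $v\le m\le9n/\log(en/v)$. If at most $2n$ independent uniform draws are made from $m$ cells, then at least $v$ cells remain empty with probability at least $5/9$.*

*Proof.* Put $x=en/v$. Since $1\le\log x\le n/v$, the bounds on $m$ follow. It suffices to consider exactly $2n$ draws. The number $Y$ of empty cells satisfies

$$\mathbb EY\ge me^{-4n/m}\ge\frac m{\sqrt x}\ge\frac{8v\sqrt x}{e\log x}\ge4v.$$

The indicators of empty cells are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\mathbb P[Y<v]\le16/(9\,\mathbb EY)\le4/9$. $\square$

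### B.1 Proof of Theorem 5.1

We take the product of two random families of the kind used in [Grønlund et al., 2019]. Let $v=\lceil d/(400\theta^2)\rceil$, and take $m$ from Lemma B.1. Let $\mu_{\mathcal A}$ and $\mu_{\mathcal B}$ be uniform on two disjoint copies of $[m]$.

Put $T=2^{\lfloor d/2\rfloor}-1$. Let $z_0\equiv1$, and let $z_1,\dots,z_T$ be independent and uniform in $\{\pm1\}^m$. Let $\mathcal K$ consist of the classifiers equal to some $z_i$ on the first copy and some $z_j$ on the second. Then $|\mathcal K|\le2^d$. For any $g,g'$ in the convex hull of the $z_i$, some $f\in\mathcal F$ equals $g(A)g'(B)$ on cross pairs.

Fix $U\subset[m]$ of size $v$, and put $w_i=\prod_{x\in U}(1+8\theta z_i(x))\ge0$ for $i\in[T]$. Then

$$\mathbb Ew_i=1,\qquad\mathbb E[w_iz_i(x)]=8\theta\mathbf 1_U(x),\qquad\mathbb Ew_i^2=(1+64\theta^2)^v\le e\,2^{d/4}.$$

By Chebyshev's inequality, the $m+1$ averages $\frac1T\sum_iw_i$ and $\frac1T\sum_iw_iz_i(x)$ are all within $\theta/20$ of their means, except with probability at most

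$$\frac{400e(m+1)2^{d/4}}{T\theta^2}\le Cn^22^{-d/4}\le0.01.$$

Here we used $\theta^{-2}\le n$ and the lower bound on $d$. On this event, $\tilde g=\sum_iw_iz_i/\sum_iw_i$ is uniformly within $\theta/5$ of $8\theta\mathbf 1_U$. Hence $g_U=(z_0+\tilde g)/2$ is uniformly within $\theta/10$ of $\frac12+4\theta\mathbf 1_U$.

The sample is independent of the $z_i$. So, with probability at least $0.98\,(5/9)^2>1/4$, its two sides miss sets $U$ and $V$ of size $v$ for which $g_U$ and $g_V$ exist. By averaging, we can fix the $z_i$ so that this still has probability greater than $1/4$.

Take $f(A,B)=g_U(A)g_V(B)$ and $r=(\frac12+4.1\theta)(\frac12+0.1\theta)$. Outside $U\times V$ we have $f\le r$, so $\hat p_r(f)$ and all loads vanish. On $U\times V$ we have $f\ge(\frac12+3.9\theta)^2\ge r+\theta$. Therefore $p^0_{r+\theta}(f)\ge(v/m)^2$. Finally, $v/m\ge v\log(en/v)/(9n)\ge c\varepsilon$, since $x\log(en/x)$ is increasing on $(0,n]$. $\square$

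### B.2 Proof of Theorem 5.2

**Upper bounds.** Theorem 4.1(a) with $\lambda=1$, $r=t$ and $\theta=s-t$ gives $\Psi_{s,t}\le C_{s,t}\varepsilon_0$ in all cases, since $\varepsilon_0\le2$. If $s^2>t$, Theorem 4.2 with $r=(s+\sqrt t)/2$ and $\theta=s-r$ gives $\Psi_{s,t}\le C_{s,t}\varepsilon_0^2$.

**Construction.** Let $1\le v\le m\le9n$ be integers, chosen below. Let $\mathcal X$ consist of $m$ cells of $8n^2$ points each, with $\mu_{\mathcal A}=\mu_{\mathcal B}$ uniform. We choose $z_1,\dots,z_T\in\{\pm1\}^{\mathcal X}$ and convex weights $\alpha_j$ such that

$$\sum_j\alpha_jz_j(x)z_j(x')\le t\quad\text{for all }x\ne x',\tag{10}$$

and, when $s^2\le t$, also

$$\sum_j\alpha_jz_j(x)\ge s\quad\text{for all }x.\tag{11}$$

If $s^2\ne t$, use equal weights and independent signs of mean $b$, where $b=0$ if $s^2>t$ and $b=(s+\sqrt t)/2$ if $s^2<t$. Since $|\mathcal X|\le72n^3$, Hoeffding's inequality and a union bound show that some $T\le C_{s,t}\log n$ suffices. If $s^2=t$, the law of independent signs of mean $s$ satisfies (10) and (11) with equality. Carathéodory's theorem gives a law with the same first and second moments supported on $T\le|\mathcal X|^2+1$ sign vectors.

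For each union $U$ of $v$ cells and each $j$, let $k_{U,j}$ equal $1$ on $U$ and $z_j$ elsewhere. Let $\mathcal K$ consist of these classifiers. For fixed $j$ they have VC dimension at most $v$. A shattered set of size $i\ge v$ therefore satisfies $2^i\le T(ei/v)^v$, which gives $i\le C_1(v+\log T)$ for a universal $C_1\ge1$. By the assumed lower bounds on $d$, the VC dimension of $\mathcal K$ is at most $d$ whenever $v\le d/(2C_1)$.

Put $f_U=\sum_j\alpha_jk_{U,j}\otimes k_{U,j}$. If the $2n$ sampled records are distinct and avoid $U$, then $\hat\eta_t(f_U)=0$ by (10). Given the cells in which the records fall, they are distinct with probability at least $1-\binom{2n}2/(8n^2)\ge3/4$. Moreover, $f_U=1$ on $U\times U$, and under (11), $f_U\ge s$ on $U\times\mathcal X$. Thus

$$p_s(f_U)\ge(v/m)^2\ \text{ always},\qquad p_s(f_U)\ge v/m\ \text{ if }s^2\le t.\tag{12}$$

**Choice of parameters.** First take $v=\lfloor d/(2C_1)\rfloor\ge1$ and $m$ from Lemma B.1. With probability at least $\frac59\cdot\frac34>\delta$, some $f_U$ has $\hat\eta_t(f_U)=0$. Here $v/m\ge c\,d\log(en/d)/n$.

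Next take $v=1$ and $m=\lceil8n/\log(1/\delta)\rceil$. A fixed cell is empty with probability at least $e^{-4n/m}\ge\sqrt\delta$. So some $f_U$ has $\hat\eta_t(f_U)=0$ with probability at least $\frac34\sqrt\delta>\delta$. Here $v/m\ge\log(1/\delta)/(9n)$.

One of these two choices has $v/m\ge c\varepsilon_0$, and (12) gives the lower bounds. $\square$
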